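# Offer Set Design for Identifying Small Consideration Sets

Claude

*Autonomous unpublished manuscript*

In a consider-then-choose (CTC) model, a customer draws a consideration set and a ranking, and buys her favorite among the products that are both considered and offered. Suppose that there are $n$ products, that each customer considers at most $k$ of them, and that the no-purchase option is ranked last. Jagabathula, Mitrofanov, and Vulcano showed that the distribution of consideration sets can then be recovered by offering every set of at most $k$ products. Each offer set is a separate experiment for the firm. Which collections of offer sets are enough, and how small can they be when the firm can display $r\ge k$ products at a time?

Under the same assumptions, we give a necessary and sufficient condition for a collection of offer sets to identify the distribution. We determine the minimum number of offer sets exactly for $r=k$ and $r=n$, and within a factor of six for all $k\le r\le n$. For fixed $k\ge2$ and $n\to\infty$, this number is $(1+o(1))\,n^k/((k-1)!\,r)$, uniformly in $r$. For fixed $k$, we also show that the minimax $\ell_1$ estimation error from $T$ independent customers is of order $\min\{1,\sqrt{n^{3k-1}/(r^kT)}\}$. One nonadaptive experiment attains this rate using the smallest possible order of distinct offer sets.

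*Key words:* consideration sets, consider-then-choose models, identification, experimental design, minimax estimation.

## 1. Introduction

Choice models supply the demand forecasts behind assortment and inventory decisions, and firms calibrate them by observing how sales respond to changes in the offer set. Such changes are expensive. A new offer set may require rearranging a shelf or dedicating a store to a test, and the available space limits its size.

CTC models explain a failure to buy an offered product in two ways: the customer preferred another product, or she never considered this one. Consideration sets are often small (Hauser and Wernerfelt 1990), but sales records do not show them. Jagabathula, Mitrofanov, and Vulcano (2024), henceforth JMV, proved that their distribution can nevertheless be recovered when the no-purchase option is ranked last. Their Proposition 4 uses all offer sets. When customers consider at most $k$ products, their Corollary 1 uses all offer sets of size at least $n-k$, and their Proposition 5 uses all offer sets of size at most $k$.

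These results give particular sufficient collections, and their formulas use only whether a customer bought something. Sales records also show *what* she bought. We determine how much this information saves when rankings are heterogeneous and arbitrarily correlated with consideration sets.

### 1.1. Summary of results

We keep the assumptions of Proposition 5 of JMV: consideration sets have size at most $k$, and the no-purchase option is ranked last. Offer sets may contain up to $r$ products, where $k\le r\le n$.

- **All identifying collections.** A collection of offer sets identifies the distribution of consideration sets if and only if it passes one linear rank test for each product (Proposition 1). This contains the three identification statements above. On any such collection, we also characterize the data that the model can generate, with or without a common ranking (Proposition 3).

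- **The number of offer sets.** Our main result, Proposition 2, shows that for fixed $k\ge 2$ the minimum is asymptotic to $n^k/((k-1)!\,r)$, uniformly in $r$. This is smaller than JMV's count by the factor $r/k$, and the leading constant is optimal. Without a space limit, the minimum is exactly $\sum_{i<k}\binom ni$ for every $n$ and $k$.

- **The number of customers.** For fixed $k$ and small $\varepsilon$, on the order of $n^{3k-1}/(r^k\varepsilon^2)$ customers are necessary and sufficient for expected $\ell_1$ error $\varepsilon$ (Proposition 4). A method that records only whether a purchase occurred needs at least on the order of $r$ times as many.

Section 2 reviews related work. Section 3 states the identification results, Section 4 treats estimation, and Section 5 concludes. The proofs are in the appendix.

## 2. Literature review

Manzini and Mariotti (2014) characterize a model in which products are considered independently and all customers share one ranking. Aguiar (2017) and JMV characterize its extension to correlated consideration, using choices from all offer sets. Akchen and Mitrofanov (2023) assume that customers choose uniformly among the considered products on offer, and recover consideration probabilities in closed form from product-level sales. Their paper and JMV are the closest to ours. We place no restriction on how considered products are ranked. The resulting class is the $k$-product nonparametric model, whose assortment optimization problem is studied by Feldman et al. (2019).

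Our parameterization comes from random utility theory. The quantities $q_j(A)$ below are the sums of Block and Marschak (1960) and Falmagne (1978), and their interpretation as a network flow is due to Fiorini (2004). That theory already implies that offer sets omitting fewer than $k$ products suffice. Our contribution concerns arbitrary collections, their minimum size, and the effect of a space limit.

A separate line of work designs offer sets for learning. Louviere and Woodworth (1983) build choice experiments from factorial designs. Blanchet et al. (2016) calibrate the Markov chain model from the full offer set and the sets that omit one product, which is our design for $k=2$ and $r=n$. Yu et al. (2026) identify the nests of a nested logit model from $O(\log n)$ offer sets under a general position assumption. For rank-based models, Farias et al. (2013) and Susan et al. (2022) recover customer types under sparsity and structural assumptions. Chierichetti et al. (2024) show that offer sets of size $\Theta(\sqrt n)$ are necessary and sufficient to predict an unrestricted random utility model to constant accuracy. To our knowledge, neither the minimum number of offer sets nor the minimax rate was known for the class studied here.

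## 3. Model specification and technical results

### 3.1. Model description

Let $N=\{1,\dots,n\}$ be the set of products, let $0$ denote the no-purchase option, and fix $1\le k\le n$. A customer draws a consideration set $C\subseteq N$ with $|C|\le k$, jointly with a ranking that places $0$ last. When offered $S\subseteq N$, she buys her top product in $S\cap C$, and chooses $0$ if this set is empty.

Her behavior depends only on her *list*, which is $C$ written in order of preference. We therefore describe a model by a distribution $\nu$ over lists of at most $k$ distinct products, including the empty list. We call this class $\mathrm{CTC}_k$, and say that $\nu$ has *full support* if every such list has positive probability. We write $\lambda(C)$ for the probability of consideration set $C$, and $\mathbb P_j(S)$ for the probability of choosing $j$ from $S$.

A *design* $\mathcal S$ is a collection of offer sets. Its data are the probabilities $\mathbb P_j(S)$ for $S\in\mathcal S$ and $j\in S\cup\{0\}$. The design *identifies $\lambda$ at $\nu$* if every model in $\mathrm{CTC}_k$ with the same data as $\nu$ has the same $\lambda$. It is *identifying* if this holds at every $\nu\in\mathrm{CTC}_k$.

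For $A\subseteq N\setminus\{j\}$, let $q_j(A)$ be the probability that $j$ is on the list and that $A$ is exactly the set of products before it. Thus $q_j(A)=0$ when $|A|\ge k$. With $x_i=\mathbf 1[i\in S]$, we have

$$\mathbb P_j(S)=\sum_{A\subseteq N\setminus\{j\},\ |A|\le k-1}q_j(A)\prod_{i\in A}(1-x_i),\qquad j\in S,\tag{1}$$

$$\lambda(C)=\mathbf 1[C=\emptyset]+\sum_{j\in C}q_j(C\setminus\{j\})-\sum_{j\notin C}q_j(C).\tag{2}$$

Equation (1) says that $j$ is bought when none of its predecessors is offered. In (2), the first two terms give the probability that the products of $C$ form an initial segment of the list. The last term subtracts the probability that they do so and the list continues.

### 3.2. Identification conditions

Write $\binom n{\le d}=\sum_{i=0}^d\binom ni$. Let $V_j$ be the space of real multilinear polynomials of degree at most $k-1$ in the variables $x_i$, $i\ne j$. Its dimension is

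$$D=\binom{n-1}{\le k-1}.$$

We write $f(S)$ for the value of $f$ at the indicator vector of $S$, and define

$$K_j(\mathcal S)=\{f\in V_j:\ f(S)=0\text{ for every }S\in\mathcal S\text{ with }j\in S\}.$$

**Proposition 1.** *For the class $\mathrm{CTC}_k$ and any design $\mathcal S$, the following are equivalent.*

*(a) $\mathcal S$ is identifying.*

*(b) $\mathcal S$ identifies $\lambda$ at some model with full support.*

*(c) $K_j(\mathcal S)=\{0\}$ for every $j\in N$.*

*(d) Any two models with the same data on $\mathcal S$ have the same choice probabilities on all offer sets.*

Condition (c) asks that $n$ explicit zero-one matrices have rank $D$. The vector $q$ has $nD$ entries, about $k$ times as many as $\lambda$ when $n$ is large, so one might hope to learn $\lambda$ without learning $q$. The proposition shows that no design does this.

The condition holds for all of JMV's designs, by the following interpolation formula (Lemma A1). For any $B\subseteq N$, any $j\in B$, and any $S\ni j$,

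$$\mathbb P_j(S)=\sum_{\substack{A\subseteq S\triangle B\\|A|\le k-1}}\ \sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,\mathbb P_j(B\triangle A'),\tag{3}$$

where $\triangle$ denotes symmetric difference. The choice $B=\{j\}$ uses offer sets of size at most $k$. The choice $B=N$ uses offer sets of size at least $n-k+1$.

### 3.3. The minimum number of offer sets

Let $m(n,k,r)$ be the minimum size of an identifying design for $\mathrm{CTC}_k$ whose offer sets have at most $r$ products.

**Proposition 2.** *No such design exists if $r<k$. For $k\le r\le n$, the following hold.*

*(a) For all values of the parameters,*
$$\frac{nD}{r}\ \le\ m(n,k,r)\ \le\ \min\left\{\frac{6nD}{r},\ \left\lceil\frac n{r-k+1}\right\rceil\binom n{\le k-1}\right\}.$$

*(b) At the two extreme space limits,*
$$m(n,k,k)=\sum_{i=1}^k\binom ni,\qquad m(n,k,n)=\sum_{i=0}^{k-1}\binom ni.$$

*(c) For each fixed $k\ge2$, as $n\to\infty$,*
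$$m(n,k,r)=(1+o(1))\,\frac{n^k}{(k-1)!\;r}\qquad\text{uniformly over }k\le r\le n.$$

For $k=1$, a design only needs to cover $N$, so $m(n,1,r)=\lceil n/r\rceil$.

As an example, take $n=50$ and $k=3$. JMV's design has 20,875 nonempty offer sets. With room for twelve products, the minimum lies between 5,109 and 6,380. Without a space limit it is 1,276.

The savings require product-level sales. The distribution $\lambda$ ranges over a simplex of dimension $\sum_{i=1}^k\binom ni$, and each no-purchase probability is one linear function of $\lambda$. A method based on these probabilities alone therefore needs that many offer sets, whatever the value of $r$.

The lower bounds also hold for deterministic adaptive procedures that always recover $\lambda$ from exact choice probabilities. Run such a procedure on a model with full support. Any model with the same data on the queried sets produces the same output, so these sets satisfy Proposition 1(b).

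Part (c) takes the most work. To meet the lower bound, almost every offer set must supply a new independent equation for almost every product in it. We achieve this by an algebraic construction when $r$ is bounded, by (3) when $r$ grows sublinearly, and by random offer sets when $r$ is proportional to $n$.

### 3.4. Consistency and the general consideration set model

JMV call a CTC model with a single ranking a general consideration set (GCS) model. Their Proposition 8 characterizes it from all offer sets, when every consideration set of size at most three has positive probability. Combining Proposition 1 with Fiorini's flow argument gives a test on any identifying design, with no positivity requirement.

**Proposition 3.** *Let $\mathcal S$ be an identifying design for $\mathrm{CTC}_k$, and let a choice distribution be given for each $S\in\mathcal S$. These data are generated by a model in $\mathrm{CTC}_k$ if and only if:*

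*Condition 1. The equations (1), for $j\in S\in\mathcal S$, have a solution $q$. This solution is then unique.*

*Condition 2. Both $q$ and the vector $\lambda$ defined by (2) are nonnegative.*

*They are generated by a GCS model in $\mathrm{CTC}_k$ if and only if, in addition:*

*Condition 3. The directed graph with an arc $i\to j$ whenever $q_j(A)>0$ for some $A\ni i$ is acyclic.*

*In that case, the rankings consistent with the data are exactly the topological orders of this graph.*

## 4. Data model and estimation methodology

We now replace exact probabilities by transactions. The firm serves $T$ customers whose lists are drawn independently from $\nu$. It offers each one at most $r$ products and records her choice, including a choice of $0$. A *policy* selects the offer sets, possibly at random and in response to earlier choices, and then reports an estimate $\hat\lambda$.

### 4.1. Experiment and estimator

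Partition $N$ into $g=\lceil n/\lfloor r/k\rfloor\rceil$ nonempty groups of size at most $\lfloor r/k\rfloor$. Independently for each customer, proceed as follows.

**Step 1.** Choose $k$ distinct groups uniformly at random, and let $R$ be their union.

**Step 2.** Draw $S\subseteq R$ so that any $2k-1$ or fewer of the indicators $x_i$, $i\in R$, are independent fair coins. Use the small-support distribution of Fact 2 in Appendix A1.

**Step 3.** Offer $S$ and record the choice $J$.

Let $\pi(X)=\Pr[X\subseteq R]$ and $\chi_F(S)=(-1)^{|F\cap S|}$. For $A\subseteq N\setminus\{j\}$ with $|A|\le k-1$, let $\hat\mu_j(A)$ be the average over customers of

$$Z_j(A)=\frac{2^{|A|+1}\,\mathbf 1[A\cup\{j\}\subseteq R,\ J=j]}{\pi(A\cup\{j\})}\sum_{\substack{A\subseteq F\subseteq R\setminus\{j\}\\|F|\le k-1}}\chi_F(S).\tag{4}$$

Set $\hat q_j(A)=\sum_{F\supseteq A}(-1)^{|F\setminus A|}\hat\mu_j(F)$, where $F\subseteq N\setminus\{j\}$ and $|F|\le k-1$. Substitute $\hat q$ into (2), and report the probability distribution closest to the result in $\ell_1$.

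### 4.2. Minimax optimality

**Proposition 4.** *For every $k\ge1$ there are constants $c_k,c_k'>0$ such that, for all $k\le r\le n$ and $T\ge1$,*

$$c_k\min\left\{1,\sqrt{\frac{n^{3k-1}}{r^kT}}\right\}\le\inf_{\text{policies}}\ \sup_{\nu\in\mathrm{CTC}_k}\mathbb E\|\hat\lambda-\lambda\|_1\le c_k'\min\left\{1,\sqrt{\frac{n^{3k-1}}{r^kT}}\right\}.$$

*The policy of Section 4.1 attains the upper bound with at most $c_k'n^k/r$ distinct offer sets. The lower bound holds even for GCS models with a known ranking. For policies that observe only whether a purchase occurred, it holds with $r^{k-1}$ in place of $r^k$.*

For fixed $k$, therefore, neither adaptivity nor knowledge of a common ranking improves the rate. Display space does: the number of offer sets falls as $1/r$, and the number of customers as $1/r^k$.

## 5. Conclusion

For CTC models with at most $k$ considered products and the no-purchase option ranked last, we characterized the designs that identify the distribution of consideration sets. For fixed $k$, we found the asymptotically minimum number of offer sets and the minimax estimation rate under every space limit $r\ge k$. We have not determined the exact value of $m(n,k,r)$ for general $k<r<n$, or the best dependence on $k$ of the constants in Proposition 4.

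## References

Abbe E, Shpilka A, Wigderson A (2015) Reed–Muller codes for random erasures and errors. *IEEE Trans. Inform. Theory* 61(10).

Aguiar VH (2017) Random categorization and bounded rationality. *Econom. Lett.* 159.

Akchen YC, Mitrofanov D (2023) Consider or choose? The role and power of consideration sets. arXiv:2302.04354.

Alon N, Babai L, Itai A (1986) A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7(4).

Blanchet J, Gallego G, Goyal V (2016) A Markov chain approximation to choice modeling. *Oper. Res.* 64(4).

Block HD, Marschak J (1960) Random orderings and stochastic theories of responses. *Contributions to Probability and Statistics* (Stanford University Press).

Bush KA (1952) Orthogonal arrays of index unity. *Ann. Math. Statist.* 23(3).

Chierichetti F, Giacchini M, Kumar R, Panconesi A, Tomkins A (2024) Tight bounds for learning RUMs from small slates. *NeurIPS* 37.

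Falmagne JC (1978) A representation theorem for finite random scale systems. *J. Math. Psych.* 18(1).

Farias VF, Jagabathula S, Shah D (2013) A nonparametric approach to modeling choice with limited data. *Management Sci.* 59(2).

Feldman J, Paul A, Topaloglu H (2019) Assortment optimization with small consideration sets. *Oper. Res.* 67(5).

Fiorini S (2004) A short proof of a theorem of Falmagne. *J. Math. Psych.* 48(1).

Geil O, Høholdt T (2000) Footprints or generalized Bezout's theorem. *IEEE Trans. Inform. Theory* 46(2).

Hauser JR, Wernerfelt B (1990) An evaluation cost model of consideration sets. *J. Consumer Res.* 16(4).

Jagabathula S, Mitrofanov D, Vulcano G (2024) Demand estimation under uncertain consideration sets. *Oper. Res.* 72(1). Result numbers refer to the working paper, SSRN 3410019.

Linial N, Nisan N (1990) Approximate inclusion-exclusion. *Combinatorica* 10(4).

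Louviere JJ, Woodworth G (1983) Design and analysis of simulated consumer choice or allocation experiments. *J. Marketing Res.* 20(4).

Manzini P, Mariotti M (2014) Stochastic choice and consideration sets. *Econometrica* 82(3).

Rödl V (1985) On a packing and covering problem. *European J. Combin.* 6(1).

Susan F, Golrezaei N, Emamjomeh-Zadeh E, Kempe D (2022) Active learning for non-parametric choice models. arXiv:2208.03346.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer).

Yu X, Ma W, Zhao M (2026) Experimental assortments for choice estimation and nest identification. arXiv:2602.16137.

## A1. Preliminaries

We write $x^A=\prod_{i\in A}x_i$, and $\delta_z$ for a unit mass at $z$. Every real function on a Boolean cube is represented by a unique multilinear polynomial. Besides standard probability inequalities, we use two published results.

**Fact 1** (Rödl 1985). *Fix $r>k\ge2$. As $g\to\infty$, a set of $g$ elements has a family of $(1+o(1))\binom gk/\binom rk$ subsets of size $r$ such that every $k$-subset lies in at least one of them.*

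**Fact 2** (Alon et al. 1986). *For integers $u\ge1$ and $d\ge0$, there is an explicit distribution on $\{0,1\}^u$, supported on at most $2(2u)^d$ points, under which any $2d+1$ or fewer coordinates are independent and uniform.*

**Lemma A1.** *Let $j\in B\subseteq N$. Formula (3) holds with any $f\in V_j$ in place of $\mathbb P_j$. In particular, $f=0$ if $f(B\triangle A)=0$ for all $A\subseteq N\setminus\{j\}$ with $|A|\le k-1$.*

*Proof.* Put $y_i=\mathbf 1[i\in S\triangle B]$, which is either $x_i$ or $1-x_i$. Then $f=\sum_{|A|\le k-1}c(A)y^A$ for some coefficients $c(A)$, and $f(B\triangle A)=\sum_{A'\subseteq A}c(A')$. Möbius inversion gives $c(A)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}f(B\triangle A')$. Substituting this expression proves (3). □

## A2. Proofs of technical results

**Proof of Proposition 1.** Clearly (a) implies (b).

*(b) ⇒ (c).* Let $\nu$ have full support, and suppose that $0\ne f\in K_j(\mathcal S)$. Write $f=\sum_Ac(A)\prod_{i\in A}(1-x_i)$, where $A\subseteq N\setminus\{j\}$ and $|A|\le k-1$. Let $L_A$ list the elements of $A$ in increasing order, and let $(L_A,j)$ be this list with $j$ appended. For small $\varepsilon>0$,

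$$\nu'=\nu+\varepsilon\sum_Ac(A)\big(\delta_{(L_A,j)}-\delta_{L_A}\big)$$

is a model in $\mathrm{CTC}_k$. Appending $j$ does not change the predecessors of any other product. Hence $q_i'=q_i$ for $i\ne j$, while $q_j'=q_j+\varepsilon c$.

By (1), the only purchase probability that changes is $\mathbb P_j(S)$ for $S\ni j$, and it changes by $\varepsilon f(S)$. So $\nu$ and $\nu'$ have the same data on $\mathcal S$. However, $\lambda'(A\cup\{j\})-\lambda(A\cup\{j\})=\varepsilon c(A)$ is nonzero for some $A$. Thus $\mathcal S$ fails to identify $\lambda$ at every model with full support.

*(c) ⇒ (d).* If two models have the same data, then by (1) the difference of their functions $\mathbb P_j$ lies in $K_j(\mathcal S)$. It is therefore zero.

*(d) ⇒ (a).* The products in (1) form a basis of $V_j$. Hence the choice probabilities on all offer sets determine $q$, and (2) determines $\lambda$. □

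The next two lemmas supply the constructions for Proposition 2(c). The first uses graphs of polynomials over a finite field, as in the orthogonal arrays of Bush (1952). We restrict the leading coefficient so that each product receives as many equations as it has unknowns.

**Lemma A2.** *Let $r>k\ge2$, let $h=\binom{r-1}{k-1}$, and let $p>\max\{r,h\}$ be prime. Arrange $rp$ products into the groups $\{i\}\times\mathbb F_p$, $1\le i\le r$. Let $\mathcal G$ consist of the at most $hp^k$ offer sets*

$$S_\varphi=\{(i,\varphi(i)):1\le i\le r\},$$

*where $\varphi\in\mathbb F_p[z]$ has degree at most $k$ and its coefficient of $z^k$ lies in $\{0,\dots,h-1\}$. Fix a product $j$, and consider the real polynomials $f=\sum_Ac(A)x^A$ in which $A$ ranges over the $(k-1)$-sets such that $A\cup\{j\}$ meets $k$ different groups. Those that vanish on every set of $\mathcal G$ containing $j$ form a space of dimension at most $h^3p^{k-2}$.*

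*Proof.* Write $j=(i_0,a)$. Let $U$ be the space of polynomials over $\mathbb F_p$ of degree at most $k-1$ that vanish at $i_0$, so that $|U|=p^{k-1}$. Let $I$ range over the $h$ subsets of $\{1,\dots,r\}\setminus\{i_0\}$ of size $k-1$. By interpolation, $u\mapsto(a+u(i))_{i\in I}$ is a bijection from $U$ to $\mathbb F_p^I$. The coefficients of $f$ are therefore described by the $h$ functions

$$\psi_I(u)=c\big(\{(i,a+u(i)):i\in I\}\big),\qquad u\in U.$$

Put $w(z)=(z-i_0)^k$ and $v_I(z)=w(z)-\prod_{i\in I\cup\{i_0\}}(z-i)$. Each $v_I$ belongs to $U$ and agrees with $w$ on $I$. The $v_I$ are distinct, because the subtracted products have different sets of roots.

For $u\in U$ and $0\le t<h$, the polynomial $\varphi=a+u+tw$ gives a set $S_\varphi\in\mathcal G$ containing $j$. The equation $f(S_\varphi)=0$ reads

$$\sum_I\psi_I(u+tv_I)=0.$$

Expand $\psi_I=\sum_\xi\hat\psi_I(\xi)\,\xi$ in the complex characters $\xi$ of the additive group $U$. Since the last equation holds for every $u$, each character satisfies

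$$\sum_I\hat\psi_I(\xi)\,\xi(v_I)^t=0,\qquad t=0,\dots,h-1.$$

If the $h$ numbers $\xi(v_I)$ are distinct, this is a nonsingular Vandermonde system, and all $\hat\psi_I(\xi)$ vanish. For $I\ne I'$, exactly $p^{k-2}$ characters satisfy $\xi(v_I-v_{I'})=1$. Hence all Fourier coefficients vanish outside a fixed set of at most $\binom h2p^{k-2}$ characters. Each of these characters carries $h$ coefficients, which proves the bound. □

The second lemma applies the standard footprint argument (see Geil and Høholdt 2000) on a random subcube. Abbe et al. (2015) use bounds on common zeros of polynomials in a similar way to study interpolation from uniform random points over $\mathbb F_2$.

**Lemma A3.** *Let $d=k-1\ge1$ and $E=\binom{n-2}{\le d-1}$. Let the $x_i$ be independent Bernoulli variables with mean $\beta\in(0,1)$, and put $\gamma=\min\{\beta,1-\beta\}$. If $t\ge1$ is an integer and $K\subseteq V_j$ is a subspace with $\dim K>(t-1)dE$, then*

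$$\Pr[f(x)=0\text{ for all }f\in K]\le(1-\gamma^d)^t.$$

*Proof.* Order monomials lexicographically. By Gaussian elimination, the nonzero members of $K$ have $\dim K$ distinct leading monomials. If one of these is $1$, then $K$ contains a nonzero constant and the probability is zero.

Otherwise, note that a nonempty set of at most $d$ variables meets at most $dE$ sets of at most $d$ variables. We can therefore greedily choose monic $f_1,\dots,f_t\in K$ whose leading monomials $x^{A_1},\dots,x^{A_t}$ have pairwise disjoint index sets.

Generate $x$ in two stages. First, place each coordinate in a set $W$ independently with probability $2\gamma$, and fix the coordinates outside $W$ at their more likely value. Then draw the coordinates in $W$ uniformly. This gives the required distribution.

Condition on $W$. If $A_s\subseteq W$, the restriction of $f_s$ to $\{0,1\}^W$ still has leading term $x^{A_s}$, since fixing variables can only lower the other monomials. Let $Y\subseteq\{0,1\}^W$ be the common zero set of these restrictions.

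Suppose that $A_s\subseteq F\subseteq W$. On $Y$ we have $x^F=x^{F\setminus A_s}(x^{A_s}-f_s)$. After each $x_i^2$ is replaced by $x_i$, the right side is a combination of multilinear monomials smaller than $x^F$. By induction, the functions on $Y$ are spanned by the monomials $x^F$ for which $F\subseteq W$ contains no $A_s$. Counting these monomials gives

$$\frac{|Y|}{2^{|W|}}\le\prod_{s=1}^t\big(1-2^{-|A_s|}\mathbf 1[A_s\subseteq W]\big).$$

The factors are independent because the $A_s$ are disjoint. The expectation over $W$ of the right side is thus $\prod_s(1-\gamma^{|A_s|})\le(1-\gamma^d)^t$. □

**Proof of Proposition 2.** We use condition (c) of Proposition 1 throughout. If $r<k$, a monomial of degree $k-1$ in $V_j$ vanishes on every allowed offer set containing $j$. So no design is identifying.

*Part (a).* Since $\dim V_j=D$, each product must belong to at least $D$ offer sets. Therefore $r|\mathcal S|\ge nD$.

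Partition $N$ into $\lceil n/(r-k+1)\rceil$ blocks of size at most $r-k+1$. Offer $B\triangle A$ for every block $B$ and every $A\subseteq N$ with $|A|\le k-1$. These sets have size at most $r$, and Lemma A1 shows that they form an identifying design. This proves the second upper bound.

If $r>2k$, then $\lceil n/(r-k+1)\rceil\le3n/r$. Pascal's rule gives $\binom n{\le k-1}\le2D$, so this design has at most $6nD/r$ sets.

If $r\le2k$, use all nonempty sets of size at most $k$. They are identifying by Lemma A1 with $B=\{j\}$. For $i\le k/2$ we have $\binom n{k-i}\ge\binom ni$. Pairing $i$ with $k-i$ therefore gives

$$\frac k2\binom n{\le k}\le\sum_{i=0}^ki\binom ni=nD.$$

This design has at most $2nD/k\le4nD/r$ sets.

*Part (b).* Exactly $D$ sets of size at most $k$ contain a given product. When $r=k$, all of them are needed, and we have just seen that they suffice.

When $r=n$, the sets $N\setminus A$ with $|A|\le k-1$ suffice by Lemma A1. Suppose that an identifying design $\mathcal S$ had fewer than $\binom n{\le k-1}$ sets. Then some nonzero multilinear polynomial $f$ in $x_1,\dots,x_n$, of degree at most $k-1$, would vanish on $\mathcal S$. Setting $x_j=1$ in $f$ gives a member of $K_j(\mathcal S)=\{0\}$. Hence $f$ vanishes on all nonempty sets, and $f=f(\emptyset)\prod_{i=1}^n(1-x_i)$. This polynomial is either zero or of degree $n>k-1$, a contradiction.

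*Part (c).* For fixed $k$ we have $nD=(1+o(1))n^k/(k-1)!$. By part (a), it remains to show that $m(n,k,r)\le(1+o(1))nD/r$ along every sequence of pairs $(n,r)$ with $n\to\infty$. By passing to subsequences, it suffices to treat three cases.

*Case 1: $r$ is constant.* If $r=k$, apply part (b). Otherwise, choose a prime $p=\Theta(\sqrt n)$. Form $g=\lfloor n/p\rfloor$ groups of $p$ products, leaving fewer than $p$ products ungrouped. Let $\mathcal B$ be a family of $r$-sets of groups as in Fact 1.

Let $\mathcal S$ consist of all nonempty offer sets of size at most $k-1$, together with one copy of the family $\mathcal G$ of Lemma A2 on each member of $\mathcal B$. Since $h/\binom rk=k/r$,

$$|\mathcal S|\le|\mathcal B|\,hp^k+O(n^{k-1})=(1+o(1))\,\frac kr\cdot\frac{n^k}{k!}.$$

We next bound the dimensions of the spaces $K_j(\mathcal S)$. Let $j$ be a grouped product and let $f\in K_j(\mathcal S)$. Because $f$ vanishes on all sets of size at most $k-1$ containing $j$, Möbius inversion shows that its coefficients of degree below $k-1$ are zero.

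Call a $(k-1)$-set $A$ *transversal* if $A\cup\{j\}$ meets $k$ different groups. A set that is not transversal contains an ungrouped product, a product in the group of $j$, or two products of one group. There are $O(pn^{k-2})$ such sets.

For every transversal $A$, the groups met by $A\cup\{j\}$ lie in a member of $\mathcal B$. For each member that contains the group of $j$, Lemma A2 confines the transversal coefficients inside that member to a space of dimension at most $h^3p^{k-2}$. Thus, if $b_j$ members contain the group of $j$,

$$\dim K_j(\mathcal S)\le O(pn^{k-2})+b_jh^3p^{k-2}.$$

We have $\sum_jb_j=rp|\mathcal B|=O(pg^k)$, and each ungrouped product has $\dim K_j(\mathcal S)\le D$. Hence

$$\sum_{j\in N}\dim K_j(\mathcal S)=O(pn^{k-1}+g^kp^{k-1})=O(n^{k-1/2}).$$

Finally, whenever some $K_j$ contains a nonzero $f$, Lemma A1 gives a set $S\ni j$ with $|S|\le k$ and $f(S)\ne0$. Adding $S$ to the design lowers the last sum by at least one. After $O(n^{k-1/2})$ additions the design is identifying, and it has the required size.

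*Case 2: $r\to\infty$ and $r/n\to0$.* Here $\lceil n/(r-k+1)\rceil=(1+o(1))n/r$ and $\binom n{\le k-1}=(1+o(1))D$. Part (a) gives the claim.

*Case 3: $r/n\to\alpha\in(0,1]$.* Fix $\beta\in(0,\alpha)$ and $\eta\in(0,1)$, and use the notation of Lemma A3. Choose a constant $t$ with $(1-\gamma^d)^t\le\eta$, and put $H=(t-1)dE$. Since $k\ge2$ is fixed, $H=o(D)$ and $D\ge n$.

Starting from the empty design, add independent random offer sets, each containing every product independently with probability $\beta$. Fix $j$ and condition on the sets drawn so far. By Lemma A3, the next set lowers $\dim K_j$ with probability at least $\beta(1-\eta)$ if $\dim K_j>H$. By the same lemma with $t=1$, it does so with probability at least $\beta\gamma^d$ if $\dim K_j>0$.

First draw $M_1=\lceil(1+\eta)D/(\beta(1-\eta))\rceil$ sets. Call a draw successful if it lowers $\dim K_j$, or if this dimension is already at most $H$. The number of successes stochastically dominates a binomial variable with mean at least $(1+\eta)D$. By the Chernoff bound, there are at least $D$ successes except with probability $e^{-\Omega(D)}$. In that event, $\dim K_j\le H$.

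Then draw $M_2=\lceil\eta D\rceil$ further sets. Now call a draw successful if it lowers $\dim K_j$, or if $K_j$ is already zero. The corresponding binomial variable has mean at least $\beta\gamma^d\eta D$, while only $H=o(D)$ successes are needed. So $K_j=\{0\}$ at the end, except with probability $e^{-\Omega(D)}$.

Because $\beta<\alpha$, each set has more than $r$ products with probability $e^{-\Omega(n)}$. Take a union bound over the $n$ products and the polynomially many sets. For large $n$, we obtain

$$m(n,k,r)\le\left(\frac{1+\eta}{\beta(1-\eta)}+\eta\right)D+2.$$

Letting $\eta\downarrow0$ and $\beta\uparrow\alpha$ gives $\limsup m(n,k,r)/D\le1/\alpha=\lim n/r$, as required. □

**Proof of Proposition 3.** The solution in Condition 1 is unique because $K_j(\mathcal S)=\{0\}$ for all $j$. Conditions 1 and 2 are necessary by (1) and (2).

For sufficiency, form a network whose nodes are the sets of size at most $k$, together with a sink. Send flow $q_j(A)$ from $A$ to $A\cup\{j\}$, and flow $\lambda(C)$ from $C$ to the sink. By Condition 2 and equation (2), this is a nonnegative unit flow from $\emptyset$ to the sink. The network is acyclic, so the flow is a convex combination of paths. Each path spells out a list. The resulting distribution over lists has predecessor probabilities $q$, and it generates the data by Condition 1.

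Every model that generates the data has this same $q$. All lists in its support follow a ranking $\succ$ if and only if $i\succ j$ whenever $i\in A$ and $q_j(A)>0$. This says that $\succ$ is a topological order of the graph in Condition 3. Such an order exists exactly when the graph is acyclic. □

**Proof of Proposition 4.**

*Upper bound.* Since $r/(2k)\le\lfloor r/k\rfloor\le n/k$, we have $k\le g\le3kn/r$. There are $G=\binom gk\le(3kn/r)^k$ possible sets $R$, each of size at most $r$. Every $X$ with $|X|\le k$ lies in one of them, so $\pi(X)\ge1/G$. By Fact 2, the policy uses at most $2(2r)^{k-1}G=O_k(n^k/r)$ distinct offer sets.

Define $\mu_j(A)=\sum_{F\supseteq A}q_j(F)$. Expanding (1) shows that the coefficient of $x^A$ in $\mathbb P_j$ is $(-1)^{|A|}\mu_j(A)$. We first show that (4) is unbiased for $\mu_j(A)$.

Fix $R\supseteq A\cup\{j\}$. On sets $S$ with $j\in S\subseteq R$, write $\mathbb P_j(S)=\sum_Fc_F\chi_F(S)$, where $F\subseteq R\setminus\{j\}$ and $|F|\le k-1$. Since $\chi_F=\prod_{i\in F}(1-2x_i)$, comparing coefficients of $x^A$ gives

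$$\mu_j(A)=2^{|A|}\sum_{F\supseteq A}c_F.$$

Given $R$, the event $j\in S$ has probability $1/2$. Conditional on this event, any $2k-2$ or fewer of the other indicators in $R$ are independent and uniform. The functions $\chi_F$ above are therefore orthonormal, and $\mathbb E[\mathbf 1[J=j]\chi_F(S)\mid R]=c_F/2$. Averaging over $R$ gives $\mathbb EZ_j(A)=\mu_j(A)$.

Let $\theta_j=\Pr[j\in C]$. Then $\mathbb P_j(S)\le\theta_j$, and $\sum_j\theta_j\le k$ implies $\sum_j\sqrt{\theta_j}\le\sqrt{kn}$. The sum in (4) has at most $n^{k-1-|A|}$ terms. Orthonormality gives

$$\mathbb EZ_j(A)^2\le\frac{4^{|A|+1}\,\theta_j\,n^{k-1-|A|}}{\pi(A\cup\{j\})}\le4^kG\,\theta_j\,n^{k-1-|A|}.$$

Each $\hat\mu_j(A)$ is an average of $T$ independent copies of $Z_j(A)$, and there are at most $n^a$ sets $A$ of size $a$. Hence

$$\mathbb E\|\hat\mu-\mu\|_1\le2^k\sqrt{\frac GT}\,\sqrt{kn}\sum_{a=0}^{k-1}n^{a+(k-1-a)/2}=O_k\left(\sqrt{\frac{n^{3k-1}}{r^kT}}\right).$$

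By Möbius inversion, the linear map that takes $\hat\mu$ to $\hat q$ also takes $\mu$ to $q$. Each entry of $\mu$ enters at most $2^{k-1}$ entries of $q$, with coefficient $\pm1$. Each entry of $q$ enters two entries of (2). Projecting onto the probability distributions at most doubles the $\ell_1$ error. Therefore $\|\hat\lambda-\lambda\|_1\le\min\{2,\,2^{k+1}\|\hat\mu-\mu\|_1\}$, which proves the upper bound.

*Lower bound.* We use Assouad's method (see Tsybakov 2009), with the parity perturbations familiar from approximate inclusion-exclusion (Linial and Nisan 1990). Fix the ranking $1\succ\dots\succ n$. For $|C|\le k$ and $|X|=k$, define

$$\lambda_0(C)=\frac1{(k+1)\binom n{|C|}},\qquad\rho_X=\sum_{C\subseteq X}(-1)^{k-|C|}\delta_C.$$

For each sign vector $\omega=(\omega_X)_{|X|=k}$, let $\lambda_\omega=\lambda_0+\tau\sum_X\omega_X\rho_X$, where

$$\tau=\min\left\{\frac1{(k+1)2^{k+1}\binom nk},\ \sqrt{\frac{\binom nk}{32(k+1)\,nT\binom rk}}\right\}.$$

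Each $\rho_X$ has total mass zero. If $|C|=c$, then

$$|\lambda_\omega(C)-\lambda_0(C)|\le\tau\binom{n-c}{k-c}=\tau\,\frac{\binom nk\binom kc}{\binom nc}\le\frac{\lambda_0(C)}2.$$

So $\lambda_\omega$ is a probability distribution. Under it, for every $S$ and $j\in S$,

$$\mathbb P_0(S)\ge\lambda_\omega(\emptyset)\ge\frac1{2(k+1)},\qquad\mathbb P_j(S)\ge\lambda_\omega(\{j\})\ge\frac1{2(k+1)n}.\tag{5}$$

Let $\omega^X$ be $\omega$ with the sign of $\omega_X$ reversed. The two distributions differ by $\pm2\tau\rho_X$. We compare their choice probabilities on an offer set $S$.

- If $X\not\subseteq S$, choose $i\in X\setminus S$. The sets $C$ and $C\triangle\{i\}$ lead to the same choice and have opposite signs in $\rho_X$. The choice distributions are therefore equal.
- If $X\subseteq S$, let $i=\max X$. Each nonempty $C\subseteq X\setminus\{i\}$ cancels against $C\cup\{i\}$, leaving only $\emptyset$ and $\{i\}$. So only $\mathbb P_0(S)$ and $\mathbb P_i(S)$ change, each by $2\tau$.

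The Kullback–Leibler divergence is at most the chi-square divergence. By (5), the divergence for one customer is therefore at most $16(k+1)n\tau^2\,\mathbf 1[X\subseteq S]$.

Let $Q_\omega$ be the law of the whole experiment under $\lambda_\omega$, including the policy's randomness. Every offer set contains at most $\binom rk$ sets $X$. By the chain rule, for every $\omega$ and every adaptive policy,

$$\sum_X\mathrm{KL}(Q_\omega\,\|\,Q_{\omega^X})\le16(k+1)n\tau^2\,T\binom rk\le\frac12\binom nk.\tag{6}$$

By Pinsker's and Jensen's inequalities, the total variation distance $\mathrm{TV}(Q_\omega,Q_{\omega^X})$ is at most $1/2$ on average over $X$. Also, $\lambda_\omega(X)=\lambda_0(X)+\tau\omega_X$, so

$$\mathbb E_\omega|\hat\lambda(X)-\lambda_\omega(X)|+\mathbb E_{\omega^X}|\hat\lambda(X)-\lambda_{\omega^X}(X)|\ge2\tau\big(1-\mathrm{TV}(Q_\omega,Q_{\omega^X})\big).$$

Sum over $X$ and average over $\omega$. Some $\omega$ must then satisfy $\mathbb E_\omega\|\hat\lambda-\lambda_\omega\|_1\ge\tau\binom nk/2$. The inequalities $\binom nk\ge(n/k)^k$ and $\binom rk\le r^k$ give the stated lower bound. All models in this argument share one known ranking.

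Finally, suppose that only the occurrence of a purchase is observed. By (5), both outcomes have probability at least $|S|/(2(k+1)n)$. For nonempty $S$, the bound on the divergence for one customer is thus divided by $|S|$. The ratio $\binom sk/s$ is nondecreasing in $s\ge1$. We may therefore replace $\binom rk$ by $\binom rk/r$ in (6) and in the definition of $\tau$. This gives the lower bound with $r^{k-1}$ in place of $r^k$. □
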